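# A Sharp Noise Threshold for the Adaptive LASSO in ARDL Models with GARCH Innovations and Surplus Lags

Claude

*Autonomous unpublished manuscript*

JEL: C22, C55.

Keywords: ARDL, GARCH, adaLASSO, common factors, oracle property, lower bounds.

**Abstract:** We show that the adaptive LASSO with LASSO weights can fail in an ARDL model because the errors are too small. We consider a fixed stable model with exogenous regressors and GARCH-type errors that have variance $\sigma^2$ and more than four moments. It is fitted to $T$ observations with surplus lags and $n=T^{a+o(1)}$ candidates, $a>1$. Suppose that the exogenous series are Gaussian, the irrelevant ones are independent white noise, and the first-stage penalty is $o(T)$. If multiplying the equation by a common factor can lower the $\ell_1$ norm of its coefficients, the oracle property is attainable if and only if $T\sigma^2/\log n\to\infty$. Otherwise it is attainable however small $\sigma$ is. At the threshold we find the limit of the LASSO path. For a partial adjustment model we find the exact constants at which the best attainable probability of correct selection moves from $0$ to $1/2$ to $1$. An intermediate least squares step removes the threshold.

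## 1. Introduction

We ask how well conditioned an autoregressive distributed lag (ARDL) regression must be for the adaptive LASSO (adaLASSO) of Zou (2006) to work when there are more candidates than observations. With one lag more than necessary, the lagged error is an exact linear combination of the regressors. The smallest eigenvalue of their covariance matrix $\Sigma_x$ is then at most the error variance, so a good fit implies a badly conditioned design.

Medeiros and Mendes (2017), henceforth MM, prove the oracle property for ARDL models with GARCH errors, using the LASSO to build the weights. Their Assumption (A6) keeps the smallest eigenvalue away from zero. For a fixed true model with Gaussian exogenous regressors, we show that it can be relaxed to $\lambda_{\min}(\Sigma_x)\gg\log n/T$, and in general no further. The LASSO is drawn towards a multiple of the true equation that has a smaller $\ell_1$ norm. A smaller penalty does not correct this, because the irrelevant regressors then absorb the residual.

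Guarantees for time series, such as those of Kock and Callot (2015), Medeiros and Mendes (2016) and Adamek et al. (2023), give sufficient conditions. On the negative side, Bellec (2018) and Pathak and Ma (2024) bound the LASSO error from below in ill-conditioned fixed designs. Huang et al. (2025) show that the plain LASSO is selection inconsistent in a unit root model. The closest work is Kelner et al. (2021, 2023). For independent Gaussian samples, they show that a single sparse near-dependency defeats the LASSO at a suitably chosen coefficient vector. Here the coefficient vector generates the dependency itself. In the setting of the abstract we identify which vectors are affected, treat both stages of the estimator, and obtain the limit with its constants.

Section 2 sets up the model, and Section 3 states the results. Section 4 solves one design exactly, and Section 5 concludes. The appendices contain the proofs.

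## 2. Model and Main Assumptions

Let

$$
A(L)y_t=B(L)'z_t(1)+\varepsilon_t,\qquad \varepsilon_t=\sigma u_t,\qquad \sigma=\sigma_T\in(0,1], \tag{1}
$$

where $A(0)=1$ and $B=(B_1,\dots,B_{d_1})'$ is a vector of $d_1\ge1$ nonzero polynomials. We observe $z_t=(z_t(1)',z_t(2)')'$, where $z_t(2)$ contains $m=m_T$ irrelevant series. For $t=1,\dots,T$ we regress $y_t$ on

$$
x_t=(y_{t-1},\dots,y_{t-p},z_t',\dots,z_{t-q}')'\in\mathbb R^n .
$$

Thus $y=X\beta_0+\sigma u$. Let $S$ be the support of $\beta_0$. Let $K$ index the coordinates of $x_t$ that come from $y$ and $z(1)$, and let $N$ index the rest. Write $x_t=x_t^0+\sigma f_t$, where $x_t^0$ is the regressor vector when $\sigma=0$. The nonzero entries of $f_t$ are lags of $A(L)^{-1}u_t$.

**Assumption (Data Generating Process).**

(B1) $p,q,A,B$ are fixed. The roots of $A$ lie outside the unit circle, and no root is shared by all of $A,B_1,\dots,B_{d_1}$. The number of surplus lags, $k=\min(p-\deg A,\ q-\max_l\deg B_l)$, is at least one.

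(B2) $\{u_t\}$ is a strictly stationary, geometrically strong mixing martingale difference sequence, with $\mathbb Eu_t^2=1$ and $\mathbb E|u_t|^{2d}<\infty$ for some $d>2$. The process $\{z_t\}$ is centered, strictly stationary and independent of $\{u_t\}$. Its variances are uniformly bounded, and $\mathbb E(\sum_i a_i'z_{t-i})^2\ge\rho\sum_i\|a_i\|^2$ for all $\{a_i\}$ and a fixed $\rho>0$. The laws of $\{u_t\}$ and $\{z_t(1)\}$ do not depend on $T$.

(B3) The largest deviation of a sample second moment of $(x_t^0,f_t,u_t)$ from its expectation is $O_p(\nu)$, where $T^{-1/2}\le\nu=\nu_T=o(T^{-1/3})$.

Assumption (B2) covers the GARCH errors of MM with $d>2$. Changing $\sigma$ changes only the intercept of the variance equation. Unlike MM, we hold the true model and the lag orders fixed and exclude feedback. Lemma 1 shows that $\lambda_{\min}(\Sigma_x)\asymp\sigma^2$.

The lower bounds use one of two further conditions.

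(G) $\{z_t\}$ is Gaussian, its spectral density is uniformly bounded in operator norm, and $\log m/\log T\to a\in(1,\infty)$.

(W) Condition (G) holds, and $\{z_t(2)\}$ is i.i.d. $\mathsf N(0,I_m)$ and independent of $\{z_t(1)\}$.

Under (B1), (B2) and (G), Assumption (B3) holds with $\nu=\sqrt{\log n/T}$ (Lemma 2). Let $\varrho$ be a constant that can replace $\rho$ in (B2) for the subvector $z_t(2)$, with $\varrho=1$ under (W). Define

$$
\ell=\sqrt{2\varrho\log(m/T)},\qquad \tau_T=\sigma\sqrt T/\ell .
$$

Lagging (1) gives vectors $v_1,\dots,v_k$, supported on $K$, such that

$$
v_i'x_t=L^i\{A(L)y_t-B(L)'z_t(1)\}=\varepsilon_{t-i}.
$$

Put $V=(v_1,\dots,v_k)$. Then $\beta_0+Vc$ is the coefficient vector of (1) multiplied by $1-\sum_ic_iL^i$, which is a common factor in the sense of Hendry and Mizon (1978). Define

$$
F(c)=\|\beta_0+Vc\|_1,\qquad
\Gamma=\min\{\|V'g\|:\ g_S=\operatorname{sign}(\beta_{0S}),\ \|g\|_\infty\le1\}.
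$$

Since $\Gamma$ is the distance from zero to the subdifferential $\partial F(0)$, we have $\Gamma>0$ exactly when some common factor lowers the $\ell_1$ norm. For a single polynomial, the analogous minimization defines its reduced length (Schinzel, 2006). Two standard models have $\Gamma>0$.

### 2.1. Partial adjustment

Let

$$
y_t=\phi y_{t-1}+\theta z_{1t}+\varepsilon_t,\qquad \phi,\theta>0,\quad \phi+\theta<1. \tag{2}
$$

Multiplication by $1+wL$ gives

$$
y_t=(\phi-w)y_{t-1}+\phi w\,y_{t-2}+\theta z_{1t}+\theta w\,z_{1,t-1}+\varepsilon_t+w\varepsilon_{t-1}. \tag{3}
$$

For $0\le w\le\phi$, the $\ell_1$ norm falls by $(1-\phi-\theta)w$.

### 2.2. Error correction

Let $y_t=\phi y_{t-1}+\theta_0z_{1t}+\theta_1z_{1,t-1}+\varepsilon_t$, with $0<\phi<1$, $-\theta_0\le\theta_1<0$ and $\theta_1\ne-\phi\theta_0$. For small $w>0$, the factor $1+wL$ lowers the norm by $(1-\phi+\theta_0+\theta_1)w$. Hence $\Gamma>0$ in whatever units $y$ and $z_1$ are measured.

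## 3. Results

For $\lambda_I,\lambda>0$, the two stages are

$$
\tilde\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda_I\sum_j\omega_j|b_j|,\qquad
\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\sum_j\frac{|b_j|}{|\tilde\beta_j|}.
$$

Regressors with $\tilde\beta_j=0$ are removed in the second stage. The loadings are $\omega_j=1$ unless stated otherwise.

Let $\hat\beta_{ols}$ be least squares on $S$. The *oracle property* means

$$
\Pr(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0)\to1
\quad\text{and}\quad
\hat\beta_S-\hat\beta_{ols}=o_p(\sigma/\sqrt T).
$$

Here $\sigma/\sqrt T$ is the order of the oracle's standard errors. For fixed $\sigma$, this is the property proved in MM.

We also need a version of $\Gamma$ that ignores signs:

$$
D(\omega)=\min\{\|V'g\|:\ |g_j|=\omega_j\ (j\in S),\ |g_j|\le\omega_j\ (j\notin S)\}.
$$

**Theorem 1.** *Assume (B1)–(B3).*

*(a) If $\Gamma=0$ or $\sigma/\nu\to\infty$, some deterministic $\lambda_I=o(T)$ and $\lambda$ give the oracle property.*

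*(b) Under (G), if $\limsup\tau_T<\Gamma$, no choice of $\lambda_I=o_p(T)$ and $\lambda$, even a data-dependent one, gives the oracle property.*

*(c) Under (W), if $\Gamma>0$, some choice of $\lambda_I=o_p(T)$ and $\lambda$ gives the oracle property if and only if $T\sigma^2/\log n\to\infty$.*

*If $D(\mathbf 1)>0$, as in model (2), parts (b) and (c) hold with no restriction on $\lambda_I$.*

The conditions of MM already imply $\lambda_I=o(T)$. Their proof requires the entrywise error of the sample covariance matrix to be smaller than $\lambda_{\min}(\Sigma_x)$, which here amounts to $\sigma^2\gtrsim\nu$. Part (a) needs only $\sigma\gg\nu$, and part (c) shows that this cannot be improved.

The next result describes what happens at the threshold. Let $\mathcal K_\tau$ be the set of all minimizers of

$$
F(c)+\kappa\sqrt{1+\|c\|^2} \tag{4}
$$

as $\kappa$ ranges over $[0,\tau]$. For $\kappa>0$ the minimizer $c_\kappa$ is unique. Put $\lambda_T(\kappa)=T\sigma^2\sqrt{1+\|c_\kappa\|^2}/\kappa$.

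**Theorem 2.** *Assume (B1), (B2), (W) and $\tau_T\to\tau\in[0,\infty)$.*

*(a) For every $\bar\lambda_T=o(T)$, the Euclidean distance from $\tilde\beta$ to $\beta_0+V\mathcal K_\tau$ is $o_p(1)$, uniformly in $0<\lambda_I\le\bar\lambda_T$.*

*(b) Let $0<\kappa\le\tau$. If $\lambda_I=\lambda_T(\kappa)$, then $\|\tilde\beta-\beta_0-Vc_\kappa\|=o_p(1)$. For every sequence $0<\lambda_I\le\lambda_T(\tau)$, we have $\|\tilde\beta-\beta_0-Vc_\tau\|=o_p(1)$.*

As $\kappa\to\infty$, $c_\kappa\to0$, which is the true model. The limiting path stops at $\kappa=\tau$, however small the penalty becomes. Problem (4) at $\kappa=\tau$ is a population square-root LASSO (Belloni et al., 2011), with a penalty level set by the number of irrelevant series.

Theorem 2 and the negative statements of Theorem 1 are proved for all loadings with $\max_j|\omega_j-1|=o_p(1)$. After a change of units, they therefore cover standardized regressors. In particular, standardization does not rescue the model of Section 2.2.

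For smaller errors, relevant regressors can be lost altogether.

**Theorem 3.** *Let (1) hold with a fixed $k\ge1$. Let $\{u_t\}$ and $\{z_t(2)\}$ satisfy their respective conditions in (B2) and (G). The process $\{z_t(1)\}$ is arbitrary, and the coefficients may depend on $T$. For each $\eta>0$, the following statements hold with probability tending to one.*

*(a) Let the loadings be positive, possibly random, with $\max_{j\in N}\omega_j\le1+o_p(1)$. If $D(\omega)>(1+\eta)\tau_T$, the adaLASSO omits a relevant regressor for every $\lambda_I,\lambda>0$.*

*(b) Let $b^{(0)}=0$, and let $b^{(i)}$ minimize*

$$
\tfrac12\|y-Xb\|^2+\sum_j\varphi_i(|b^{(i-1)}_j|)\,|b_j| .
$$

*The weight functions may depend on the data and need only satisfy $0\le\varphi_i\le\varphi_i(0)\in(0,\infty]$. If $2|v_{1j}|-\|v_1\|_1>(1+\eta)\tau_T$, then $b_j^{(i)}=0$ for all $i$.*

Part (b) covers any number of steps of the local linear approximation to a folded concave penalty, started from zero (Fan et al., 2014). In any model with $\|\beta_0\|_1<1-(1+\eta)\tau_T$, none of these steps selects $y_{t-1}$.

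Part (a) applies to the standardized LASSO, where $\omega_j$ is the sample standard deviation. Take $p=q=2$, irrelevant series as in (W), and

$$
y_t=\phi y_{t-1}+\sum_{l=1}^2(z_{lt}+\phi z_{l,t-1})+\varepsilon_t .
$$

If $z_1,z_2$ are independent standard Gaussian white noise, $\phi=0.1$ and $\sigma\to0$, the loadings of the lags of $y$ tend to $s_y\approx1.4425$. Then $D(\omega)\to_p 2-s_y-\phi(s_y+2)>0.213$. All tuning parameters therefore fail when $\tau_T\le0.21$.

If instead $z_1,z_2$ are independent Gaussian random walks, failure occurs with *fixed* $\sigma$. By Donsker's theorem, the loadings of $y,z_1,z_2$, divided by $\sqrt T$, converge jointly in law to $s_y=s_{12}(1+\phi)/(1-\phi)$, $s_1$ and $s_2$. Here $s_1,s_2,s_{12}$ are the $L^2$ norms of two independent demeaned Brownian motions and of their sum. The limit of $D(\omega)/\sqrt T$ is at least

$$
\min_{\pm}|s_y\pm s_1\pm s_2|-\phi(s_y+s_1+s_2).
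$$

The triangle inequalities between $s_{12},s_1,s_2$ are almost surely strict, and $\tau_T=o(\sqrt T)$. So, for a small enough fixed $\phi>0$, all tuning parameters fail with asymptotic probability as close to one as desired. See Mei and Shi (2024) for positive results on the standardized LASSO with integrated regressors.

The threshold in Theorem 1 belongs to the estimator, not to the statistical problem. Consider the following procedure.

1. Run the LASSO with $\lambda_I=T^{2/3}$. Keep each exogenous series that has a coefficient larger than $T^{-1/12}$ in absolute value.
2. Run least squares on all candidate lags of $y$ and of the retained series. Let $\hat\sigma^2$ be the mean squared residual.
3. Run the adaLASSO on these regressors, with weights from step 2 and $\lambda=\hat\sigma T^{1/4}$.

**Theorem 4.** *Under (B1)–(B3), this procedure has the oracle property for every sequence $\sigma_T\in(0,1]$.*

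## 4. An Exactly Solvable Design

Fit model (2) with $p=q=2$, so that $k=1$ and $\Gamma=D(\mathbf 1)=1-\phi-\theta$. Define

$$
\tau^*(r)=(1-\phi-\theta)\sqrt{1+\frac{(1+r)^2}{\phi^2}},\qquad M=\max(\phi^2,1-\phi^2).
$$

Let $P_T$ be the probability that *there exist* $\lambda_I,\lambda>0$ with $\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0$. It bounds the success probability of BIC, cross-validation and every other tuning rule.

**Proposition 1.** *Let $z_t$ be i.i.d. standard Gaussian, assume (B2) and (W), and let $\tau_T\to\tau<\infty$. Then*

$$
\lim P_T=
\begin{cases}
0, & \tau<\tau^*(1/2),\\
1/2, & \tau^*(1/2)<\tau<\tau^*(M),\\
1, & \tau>\tau^*(M).
\end{cases}
$$

In the last range, sign consistency is attainable, but by Theorem 1(c) the oracle property is not. For $\phi=1/2$ and $\theta=1/4$, the critical values are approximately $0.79$ and $0.91$.

These noise levels are not extreme. The Monte Carlo study of MM includes $\sigma^2=0.005$ with $T=100$ and $m=500$, for which $\sigma\sqrt{T/(2\log(m/T))}\approx0.39$. That study has no surplus lags, so it does not encounter the phenomenon.

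## 5. Conclusions

For fixed ARDL models with surplus lags and polynomially many Gaussian exogenous regressors, the eigenvalue condition for the two-step adaLASSO can be weakened to $\lambda_{\min}(\Sigma_x)\gg\log n/T$. The partial adjustment model shows that no tuning of the estimator goes further. Selecting series before selecting lags, with a least squares step in between, avoids the restriction. We have not treated growing lag orders or feedback in Theorems 1, 2 and 4.

## Appendix A. Proofs of the Main Results

We use Lemmas 1–6 from Appendices B and C. The letter $C$ denotes constants, and w.p.a.1 means with probability approaching one. Remainders are uniform over the tuning parameters under consideration and over all solutions.

For $\Delta\in\mathbb R^n$ write $\Delta=Vc+\delta$ with $V'\delta=0$. In this appendix $\Delta=\tilde\beta-\beta_0$. Let $X_j$ be column $j$ of $X$, and let $U=(u_{t-i})$ be the $T\times k$ matrix of lagged standardized errors. Then $XV=\sigma U$, and $U'U/T\to_pI_k$ by ergodicity.

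Put

$$
h=(y-X\tilde\beta)/\lambda_I,\qquad g=X'h .
$$

The first-order conditions are $|g_j|\le\omega_j$ and $g_j\tilde\beta_j=\omega_j|\tilde\beta_j|$. Under the assumptions of Theorem 3, Lemma 4 therefore gives, for all $\lambda_I>0$,

$$
\|h\|\le\frac{1+o_p(1)}{\ell},\qquad
\|V'g\|=\sigma\|U'h\|\le(1+o_p(1))\,\tau_T. \tag{5}
$$

### A.1. Proof of Theorem 3

If $\tilde\beta$ has no zero in $S$, then $\|V'g\|\ge D(\omega)$. Together with (5), this proves (a).

For (b), suppose inductively that $b_j^{(i-1)}=0$. If $\varphi_i(0)=\infty$, the regressor stays excluded. Otherwise put $h=(y-Xb^{(i)})/\varphi_i(0)$ and $g=X'h$. Then $\|g\|_\infty\le1$, so (5) holds, on an event that does not depend on $i$. If $b_j^{(i)}\ne0$, then $|g_j|=1$ and $|v_1'g|\ge2|v_{1j}|-\|v_1\|_1$. This contradicts (5). $\square$

### A.2. Proof of Theorem 2

*Step 1: a preliminary bound.* This step uses only (B1), (B2), (G) and $\tau_T=O(1)$, so that $\sigma=O(\nu)$. By (5), w.p.a.1,

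$$
\sum_j\omega_j|\tilde\beta_j|+\lambda_I\|h\|^2=h'y=g'\beta_0+\sigma h'u\le C .
$$

Since $X\Delta=\sigma u-\lambda_Ih$, it follows that $\|X\Delta\|^2\le C(T\sigma^2+\lambda_I)$. Inequality (11) of Lemma 2 now yields

$$
\|c\|+\|\delta\|_1\le C,\qquad \|\delta\|^2=O_p(\lambda_I/T+\nu). \tag{6}
$$

*Step 2: the first-order condition along $V$.* Let

$$
e=y-X_K\tilde\beta_K=\sigma u-\sigma Uc-X_K\delta_K,
$$

and let $\Sigma_K^0$ be the covariance matrix of the $K$-block of $x_t^0$. As $\sigma\to0$, the Gram matrix of $(u,U,X_K)/\sqrt T$ converges to $\operatorname{diag}(I_{k+1},\Sigma_K^0)$. By Lemma 1, $\delta_K'\Sigma_K^0\delta_K\ge\rho_1\|\delta_K\|^2$. Hence

$$
\begin{aligned}
\|e\|^2&=(1+o_p(1))\,T\{\sigma^2(1+\|c\|^2)+\delta_K'\Sigma_K^0\delta_K\},\\
U'e&=-T\sigma c+o_p(\sqrt T\|e\|),\\
X_K'e&=-T\Sigma_K^0\delta_K+o_p(\sqrt T\|e\|).
\end{aligned}\tag{7}
$$

Put $\Lambda=\max(\lambda_I,\ell\|e\|)$ and $\mu=T\sigma^2/\Lambda$. Lemma 6 states that $\Lambda h=e+o_p(\|e\|)$. Since $\sigma\sqrt T\|e\|/\Lambda\le\tau_T$, we obtain

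$$
V'g=\sigma U'h=-\mu c+o_p(1),\qquad \mu\sqrt{1+\|c\|^2}\le\tau+o_p(1). \tag{8}
$$

*Step 3: part (a).* Take any sequence of samples and penalties $\lambda_I\le\bar\lambda_T$ along which the remainders vanish. The triples $(c,\mu,g_K)$ are bounded, and $\delta\to0$ by (6). The subdifferential of the $\ell_1$ norm has a closed graph, so (8) shows that every limit point satisfies

$$
-\mu c\in\partial F(c),\qquad \kappa:=\mu\sqrt{1+\|c\|^2}\le\tau .
$$

This is the first-order condition of the convex problem (4). Every limit point of $c$ thus lies in $\mathcal K_\tau$, which proves (a).

*Step 4: part (b).* Now $\lambda_I=O(T\sigma^2)$. Passing to subsequences, assume $T\sigma^2/\lambda_I\to\mu_0\in(0,\infty]$.

The first line of (7) gives $\Lambda=o_p(\sqrt T\|e\|)$. Lemma 6 then gives

$$
X_K'e=\Lambda g_K+o_p(\sqrt T\|e\|)=o_p(\sqrt T\|e\|).
$$

By (7), $\|\delta_K\|=o_p(\|e\|/\sqrt T)$ and $\|e\|^2=(1+o_p(1))T\sigma^2(1+\|c\|^2)$. Every limit point therefore solves

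$$
0\in\partial F(c)+\min\{\mu_0,\ \tau(1+\|c\|^2)^{-1/2}\}\,c .
$$

The last term is the gradient of a strictly convex function of $c$, so the solution is unique. It equals $c_\kappa$ when $\mu_0=\kappa(1+\|c_\kappa\|^2)^{-1/2}$ and $\kappa\le\tau$. It equals $c_\tau$ when $\mu_0\ge\tau(1+\|c_\tau\|^2)^{-1/2}$. $\square$

### A.3. Proof of Theorem 1

*Sufficiency.* Take $\lambda_I=G_TT\sigma\nu$, where $G_T\to\infty$ so slowly that $G_TT\nu^3\to0$. This implies $G_T\nu\to0$. If $\sigma/\nu\to\infty$, also require $G_T\nu/\sigma\to0$.

By Lemma 2, $\sigma\|X'u\|_\infty=o_p(\lambda_I)$. The basic inequality

$$
\tfrac12\|X\Delta\|^2+\lambda_I\|\tilde\beta\|_1\le\sigma u'X\Delta+\lambda_I\|\beta_0\|_1 \tag{9}
$$

then gives $\|X\Delta\|^2+\lambda_I\|\tilde\beta\|_1\le3\lambda_I\|\beta_0\|_1$ w.p.a.1. With (11), this proves (6) again. In particular, $\sqrt T\nu\|\delta\|=o_p(1)$. By Lemma 3(2), it remains to show that $c=o_p(1)$.

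Suppose $\sigma/\nu\to\infty$. The definition of $g$ gives

$$
\sigma^2U'Uc=\sigma^2U'u-\sigma U'X\delta-\lambda_IV'g .
$$

Divide by $T\sigma^2$ and apply Lemma 2. This gives $\|c\|=O_p(\|\delta\|+G_T\nu/\sigma)=o_p(1)$.

Suppose instead $\Gamma=0$, and put $R=\sigma\|c\|+\|\delta_K\|_1$. As $F(c)\ge F(0)$,

$$
\|\tilde\beta\|_1\ge\|\beta_0\|_1-\|\delta_K\|_1+\|\delta_N\|_1 .
$$

By Lemma 2, $|\sigma u'X\Delta|\le\frac12\lambda_I(R+\|\delta_N\|_1)$ w.p.a.1. Inserting both bounds in (9) gives

$$
\|X\Delta\|^2+\lambda_I\|\delta_N\|_1\le3\lambda_IR .
$$

Thus $\|\delta_N\|_1\le3R$. Since $|K|$ is fixed, (11) gives $\|X\Delta\|^2\ge TR^2/C$ w.p.a.1. Hence $R\le C\lambda_I/T$ and $\|c\|\le CG_T\nu\to0$.

This proves (a) and the sufficiency in (c).

*Necessity.* In (c), if $T\sigma^2/\log n$ does not diverge, pass to a subsequence with $\tau_T\to\tau<\infty$. In both (b) and (c), choose $\bar\lambda_T=o(T)$ with $\lambda_I\le\bar\lambda_T$ w.p.a.1. Step 1 of A.2 gives (6), so $\delta=o_p(1)$.

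We first show that $\|c\|\ge1/C$ w.p.a.1. In (b), correct signs of $\tilde\beta_S$ would imply $\|V'g\|\ge\Gamma-o_p(1)$, contrary to (5). So $\|\Delta\|\ge\min_{j\in S}|\beta_{0j}|$, and the claim follows. In (c), the set $\mathcal K_\tau$ is closed. It does not contain zero, because $0\notin\partial F(0)$ and the second term of (4) has zero gradient there. The claim follows from Theorem 2(a).

By Lemma 1(2), w.p.a.1 some $j\in K\setminus S$ has $|\tilde\beta_j|\ge1/C$. Suppose that the oracle property holds, and use the notation of Lemma 3. Then (12) gives $\lambda\|\pi\|=o_p(\sigma\sqrt T)$. As $\tilde\beta$ is bounded, $\|\pi\|\ge1/C$, so $\lambda=o_p(\sigma\sqrt T)$ too. Condition (13) now forces

$$
\min_{j\in K\setminus S}|Z_j|=o_p(1).
$$

This contradicts Lemma 3(3), because $K$ is finite.

*Large penalties.* Comparison with $b=0$ gives $\|y-X\tilde\beta\|\le\|y\|$. For $\lambda_I\ge T\sqrt\sigma$, it follows that

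$$
\|V'g\|\le\sigma\|U\|\|y\|/\lambda_I=O_p(\sqrt\sigma)=o_p(1).
$$

If $D(\mathbf 1)>0$, all these penalties drop a relevant regressor w.p.a.1. The oracle property then requires $\lambda_I<T\sqrt\sigma=o(T)$ w.p.a.1, which is the case already treated. $\square$

### A.4. Proof of Theorem 4

The penalty $T^{2/3}$ dominates $\sigma\|X'u\|_\infty$. Hence (9) gives (6), and $\|\delta\|=O_p(T^{-1/6})$.

The vector $Vc$ vanishes on $N$. It also vanishes at the lowest lag with a nonzero coefficient of each relevant series. Step 1 therefore retains exactly the relevant series w.p.a.1.

Let $\Delta=Vc+\delta$ now be the error of least squares on $K$, and put $R=\sigma\|c\|+\|\delta\|_1$. By Lemma 2, $X_K$ has full rank w.p.a.1, and

$$
TR^2/C\le\|X\Delta\|^2=\sigma u'X\Delta=O_p(\sigma\sqrt T)\,R .
$$

Thus $R=O_p(\sigma/\sqrt T)$, $\|\Delta\|=O_p(T^{-1/2})$ and $\hat\sigma/\sigma\to_p1$.

With $\lambda=\hat\sigma T^{1/4}$, the left side of (13) is $O_p(T^{-1/4})$. The bias in (12) is $O_p(\sigma T^{-3/4})$. The oracle property follows. $\square$

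### A.5. Proof of Proposition 1

By the end of A.3, we may restrict attention to $\lambda_I\le T\sqrt\sigma$. With $c=-w$,

$$
F=\theta+|\phi-w|+(\phi+\theta)|w| .
$$

The minimizer of (4) is $w=\phi$ if $\kappa\le\tau^*(0)$, and $w=\phi/(1+r)$ if $\kappa=\tau^*(r)$ with $r\ge0$. Define $r$ by $\tau=\tau^*(r)$, and set $r=0$ if $\tau\le\tau^*(0)$.

By Theorem 2, $\tilde\beta$ is uniformly within $o_p(1)$ of the coefficient vector of (3) for some $w\in[\phi/(1+r),\phi]$. Hence $(\phi-w)/w\le r$. When $\tau>0$, equality is attained at $\lambda_I=\lambda_T(\tau)$.

Consider (13) for $y_{t-2}$ and $z_{1,t-1}$, and call their indices $j_1$ and $j_2$. Their regression coefficients on $(y_{t-1},z_{1t})$ satisfy

$$
\psi_{j_1}\to_p(\phi,0)',\qquad \psi_{j_2}\to_p((1-\phi^2)/\theta,\ 0)'.
$$

The identity $\phi y_{t-2}+\theta z_{1,t-1}=y_{t-1}-\sigma u_{t-1}$ gives $\phi Z_{j_1}+\theta Z_{j_2}=O_p(\sigma)$. The variable $Z=\phi Z_{j_1}$ has a nondegenerate centered normal limit, so $\theta Z_{j_2}=-(1+o_p(1))Z$.

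Let $\pi_1$ be the entry of $\pi$ for $y_{t-1}$, and note that $\pi/\pi_1$ is bounded w.p.a.1. Put $\zeta=\sigma\sqrt TZ/(\lambda\pi_1)$. As $\lambda$ varies, $\zeta$ takes exactly the values that have the sign of $Z$. The two conditions become

$$
\begin{aligned}
|\phi^2+\zeta+o_p(1)|&\le(\phi-w)/w+o_p(1),\\
|1-\phi^2-(1+o_p(1))\zeta+o_p(1)|&\le(\phi-w)/w+o_p(1).
\end{aligned}\tag{10}
$$

*Upper bounds.* The first condition bounds $\zeta$. Adding the two then gives $1\le2r+o_p(1)$, so $P_T\to0$ if $r<1/2$.

If $1/2<r<M$, then $\zeta$ must have the sign of $1/2-\phi^2$. Otherwise one left side of (10) would be at least $M-o_p(1)$. Thus $\limsup P_T\le1/2$.

*Lower bounds.* Take $\lambda_I=\lambda_T(\tau)$. If $1/2<r<M$ and $Z$ has the required sign, choose $\lambda$ so that $\zeta=1/2-\phi^2$. Both left sides of (10) then tend to $1/2<r$. If $r>M$, choose $\lambda=\sqrt T$, so that $\zeta=o_p(1)$. In either case (10) holds strictly.

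Both choices have $\sigma\sqrt T/\lambda=O_p(1)$, $\lambda=o_p(T)$ and $\|\pi\|=O_p(1)$. The signs in (12) are therefore correct w.p.a.1. For every other $j\notin S$, (6) gives $|\tilde\beta_j|\le\|\delta\|=O_p(\sqrt\nu)$. The left side of (13) is then uniformly $O_p(\sqrt{T\nu^3})=o_p(1)$. This gives the limits $1/2$ and $1$. $\square$

## Appendix B. Properties of $x_t$ and of the Second Stage

Write $\Sigma^0=\mathbb Ex_t^0x_t^{0\prime}$.

**Lemma 1.** *Under (B1) and (B2), there are $\rho_1,\rho_2>0$ such that:*

*(1) $\Delta'\Sigma^0\Delta\ge\rho_1\|\delta\|^2$ for all $\Delta$.*

*(2) If $c\ne0$, then $Vc$ has at least two nonzero entries outside $S$. Hence $\Sigma^0$ is nonsingular on $S\cup\{j\}$ for every $j$.*

*(3) $\Delta'\Sigma_x\Delta\ge\rho_2(\sigma^2\|c\|^2+\|\delta\|^2)$ for all $\Delta$, and $\lambda_{\min}(\Sigma_x)\asymp\sigma^2$.*

*Proof.* Let $P$ and $Q_l$ be the lag polynomials that $\Delta$ applies to $y$ and to the $l$th relevant series. Note that $P(0)=0$. By (B2),

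$$
\Delta'\Sigma^0\Delta\ge\rho\Big\{\sum_l\|PB_l/A+Q_l\|^2+\|\Delta_N\|^2\Big\},
$$

where a power series is identified with its coefficient sequence.

The sum is a fixed quadratic form in $\Delta_K$. It vanishes exactly when $PB_l=-AQ_l$ for all $l$. As $A,B_1,\dots,B_{d_1}$ are coprime, this means $P=HA$ and $Q_l=-HB_l$ for a polynomial $H$ with $H(0)=0$ and $\deg H\le k$. The kernel is thus the column space of $V$, which proves (1).

If $H\ne0$, the leading terms of $HA$ and $HB_1$ lie outside $S$. This proves (2).

Finally,

$$
\Delta'x_t=\delta'x_t^0+\sigma\Big(\sum_ic_iu_{t-i}+\delta'f_t\Big),
$$

and the two terms are independent. The variance is at least $\rho_1\|\delta\|^2+\sigma^2(\|c\|-C\|\delta\|)_+^2$, which gives the lower bounds in (3). The upper bound follows from $v_1'\Sigma_xv_1=\sigma^2$. $\square$

**Lemma 2.** *Under (B1)–(B3), uniformly in $\Delta$,*

$$
\|X\Delta\|^2/T\ge\rho_2(\sigma^2\|c\|^2+\|\delta\|^2)-O_p(\nu)(\sigma\|c\|+\|\delta\|_1)^2, \tag{11}
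$$

$$
\|U'X\delta\|/T\le O_p(\nu)\|\delta\|_1+C\sigma\|\delta\| .
$$

*Moreover, $\|X'u\|_\infty=O_p(T\nu)$ and $\|X_K'u\|+\|U'u\|=O_p(\sqrt T)$. Assumptions (B1), (B2) and (G) imply (B3) with $\nu=\sqrt{\log n/T}$.*

*Proof.* We have $\Delta'x_t=\delta'x_t^0+\sigma\Delta'f_t$ and $u_{t-i}=v_i'f_t$. The first three bounds follow on replacing sample moments by their expectations, using (B3) and Lemma 1(3). The entries of $X_K'u$ and $U'u$ are finitely many sums of martingale differences with bounded variances, which gives the fourth.

For the last claim there are three kinds of sample moments.

- The sample second moment of a Gaussian sequence with bounded spectral density is an average of independent $\chi_1^2$ variables with bounded weights. Bernstein's inequality, polarization and a union bound handle the products of entries of $x_t^0$.
- Given $\{u_t\}$, the cross moments of $x_t^0$ with $(f_t,u_t)$ are centered Gaussian, with variances uniformly $O_p(1/T)$. A union bound applies again.
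- Each average of $u_{t-i}u_{t-j}$ has standard deviation at most $C/\sqrt T$. This follows from the martingale property if $i\ne j$, and from geometric mixing with $d>2$ if $i=j$. Minkowski's inequality extends the bound to $f_t$. $\square$

For the second stage, define

$$
\pi=\Big(\frac{\operatorname{sign}\beta_{0j}}{|\tilde\beta_j|}\Big)_{j\in S},\qquad
\psi_j=(X_S'X_S)^{-1}X_S'X_j,\qquad
Z_j=\frac{(X_j-X_S\psi_j)'u}{\sqrt T}.
$$

By Lemmas 1 and 2, the eigenvalues of $X_S'X_S/T$ lie in $[1/C,C]$ w.p.a.1. Also $\max_j\|\psi_j\|=O_p(1)$, $\max_j|Z_j|=O_p(\sqrt T\nu)$ and $\max_{j\in K}|Z_j|=O_p(1)$. Part (1) below is the usual characterization of sign recovery; see Wainwright (2009).

**Lemma 3.** *Assume (B1)–(B3), and let $\tilde\beta$ be any initial estimator.*

*(1) When $X_S$ has full rank, a second-stage solution with the signs of $\beta_0$ exists if and only if $\tilde\beta$ has no zero in $S$, the vector*

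$$
\hat\beta_S=\hat\beta_{ols}-\lambda(X_S'X_S)^{-1}\pi \tag{12}
$$

*has the correct signs, and*

$$
|\tilde\beta_j|\,\big|\sigma\sqrt TZ_j/\lambda+\psi_j'\pi\big|\le1\quad\text{for all }j\notin S. \tag{13}
$$

*That solution is given by (12). It is the only solution if (13) is strict.*

*(2) If $\tilde\beta_K\to_p\beta_{0K}$ and $\sqrt T\nu\|\tilde\beta_N\|_\infty=o_p(1)$, some deterministic $\lambda$ gives the oracle property.*

*(3) Under (G), if $\sigma\to0$, each $Z_j$ with $j\in K\setminus S$ has a nondegenerate centered normal limit.*

*Proof.* The first-order conditions on $S$ are (12). Substituting (12) into those on $S^c$ gives (13). All solutions share the same fitted values, so strict inequalities and the full rank of $X_S$ imply uniqueness.

In (2), $\max_{j\notin S}|\tilde\beta_j|(1+|Z_j|)$ is $o_p(1)$. It is therefore $o_p(\epsilon_T)$ for some deterministic $\epsilon_T\to0$. Take $\lambda=\epsilon_T\sigma\sqrt T$ and apply (1).

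In (3), $\{z_t(1)\}$ is Gaussian with a spectral density, hence ergodic, and it is independent of the mixing sequence $\{u_t\}$. So the $K$-block of $x_t^0u_t$ is a stationary, ergodic, square-integrable martingale difference sequence. The central limit theorem for such sequences (Billingsley, 1961) and $\sigma\to0$ give $X_K'u/\sqrt T\Rightarrow\mathsf N(0,\Sigma_K^0)$. The limiting variance of $Z_j$ is the residual variance of $x_{jt}^0$ given the $S$-block. It is positive by Lemma 1(2). $\square$

## Appendix C. Probability Bounds for the Irrelevant Regressors

Write $W=X_N$. Lemma 4 is a version of the inradius bound for Gaussian polytopes (Gluskin, 1989), known in compressed sensing as the quotient property (Wojtaszczyk, 2010). Wang et al. (2022) obtain related sharp estimates for minimum $\ell_1$ norm interpolation with isotropic designs. We give proofs because our columns are dependent and the constant matters.

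**Lemma 4.** *Let $\{z_t(2)\}$ satisfy its conditions in (B2) and (G). For each $\eta\in(0,1)$, w.p.a.1, $\|W'v\|_\infty\ge(1-\eta)\ell\|v\|$ for all $v\in\mathbb R^T$.*

*Proof.* Use only the $m$ unlagged columns of $W$. Their norms are at most $T$ w.p.a.1.

For a fixed unit vector $v$, their inner products with $v$ form a centered Gaussian vector with covariance at least $\varrho I_m$. Increasing a Gaussian covariance cannot increase the probability of a symmetric convex set (Anderson, 1955). The probability that all these inner products are at most $b=(1-\eta)\ell+1$ in absolute value is therefore at most

$$
\exp\{-m[1-\Phi(b/\sqrt\varrho)]\}=\exp\{-T^{a-(1-\eta)^2(a-1)+o(1)}\}.
$$

The power of $T$ exceeds one. Take a union bound over a $1/T$-net of the unit sphere with at most $(3T)^T$ points. Moving to the nearest point of the net changes each inner product by at most one. $\square$

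The next lemma shows that this constant is exact in the directions that we need. Let $\mathcal U$ be the span of $y$ and the columns of $X_K$.

**Lemma 5.** *Under (B1), (B2) and (W), there is a constant $C_0$ with the following property. For each $\eta>0$, w.p.a.1, every $e\in\mathcal U$ with $\|e\|\le1$ satisfies*

$$
\|W'e\|_\infty\le C_0\ell,\qquad \min_{\|v-e\|\le\eta}\|W'v\|_\infty\le(1+\eta)\ell .
$$

*Proof.* We first show that, w.p.a.1,

$$
\sqrt T\|\gamma\|\le C(\|W\gamma\|+\ell\|\gamma\|_1)\quad\text{for all }\gamma. \tag{14}
$$

For a fixed unit vector $\gamma$, the entries of $W\gamma$ form a $q$-dependent Gaussian sequence with unit variance. Hence

$$
\Pr\big(\big|\|W\gamma\|^2/T-1\big|>1/4\big)\le2e^{-T/C}.
$$

Let $s_T=\lfloor T/(C'\log n)\rfloor$ with $C'$ large. Take a union bound over $1/4$-nets of the unit spheres of all $s_T$-dimensional coordinate subspaces. These contain at most $(9n)^{s_T}$ points in total. It follows that, w.p.a.1, $1/2\le\|W\gamma\|^2/T\le3/2$ for all $s_T$-sparse unit vectors.

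Split an arbitrary $\gamma$ into blocks $\gamma^0,\gamma^1,\dots$ of $s_T$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|\gamma^i\|\le\|\gamma\|_1/\sqrt{s_T}$, and

$$
\sqrt{T/2}\,\|\gamma^0\|\le\|W\gamma\|+\sqrt{3T/(2s_T)}\,\|\gamma\|_1 .
$$

Since $T/s_T=O(\ell^2)$, this proves (14).

Let $\Pi$ be the projection on $\mathcal U$. This space has bounded dimension and is independent of $W$. Given $\mathcal U$, each $\|\Pi X_j\|^2$ with $j\in N$ is therefore chi-square with a bounded number of degrees of freedom. A union bound gives $\max_{j\in N}\|\Pi X_j\|\le C_0\ell$ w.p.a.1, which is the first claim.

Let $J=\{j\in N:\|\Pi X_j\|>(1+\eta/2)\ell\}$. Then

$$
\mathbb E|J|\le T^{a-(1+\eta/2)^2(a-1)+o(1)} .
$$

This power of $T$ is below one, so $\ell\sqrt{|J|/T}=o_p(1)$. By (14), w.p.a.1, for all $\gamma$ and all $e$ as in the statement,

$$
e'W\gamma\le(1+\eta/2)\ell\|\gamma\|_1+C_0\ell\sqrt{|J|}\,\|\gamma\|\le(1+\eta)\ell\|\gamma\|_1+\eta\|W\gamma\| .
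$$

The minimax theorem now gives

$$
\min_{\|v-e\|\le\eta}\|W'v\|_\infty=\max_{\|\gamma\|_1\le1}\{e'W\gamma-\eta\|W\gamma\|\}\le(1+\eta)\ell.\qquad\square
$$

**Lemma 6.** *Assume (B1), (B2), (W) and $\max_j|\omega_j-1|=o_p(1)$. Let $e=y-X_K\tilde\beta_K$ and $\Lambda=\max(\lambda_I,\ell\|e\|)$. Uniformly in $\lambda_I>0$,*

$$
\|\Lambda h-e\|\le o_p(1)\|e\| .
$$

*Proof.* Let $\mathcal P=\{v:|X_j'v|\le\ell\omega_j\text{ for all }j\in N\}$ and $\xi=\ell e/\lambda_I$. The first-order conditions give $\ell h\in\mathcal P$. For $v\in\mathcal P$, they also give

$$
(\xi-\ell h)'(v-\ell h)=(\ell/\lambda_I)\,\tilde\beta_N'W'(v-\ell h)\le0 .
$$

Thus $\ell h$ is the Euclidean projection of $\xi$ on $\mathcal P$. We compare it with $\xi^*=\ell e/\Lambda$, the projection of $\xi$ on the unit ball. Both $\xi$ and $\xi^*$ lie in $\mathcal U$.

Fix $\eta\in(0,1)$. Apply Lemmas 4 and 5 with a smaller tolerance and rescale. The following then hold w.p.a.1:

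- Every point of $\mathcal P$ has norm at most $1+\eta$.
- Every point of $\mathcal U$ with norm at most one is within $\eta$ of $\mathcal P$.
- Every point of $\mathcal U$ with norm at most $r_0$ belongs to $\mathcal P$, where $r_0\in(0,1)$ does not depend on $\eta$.

If $\|\xi\|\le1$, then $\xi=\xi^*$ and $\|\ell h-\xi^*\|\le\eta$. If $\|\xi\|>1$, then

$$
\|\xi\|-\ell h'\xi^*\le\|\xi-\ell h\|\le\|\xi\|-1+\eta .
$$

In that case $\ell h'\xi^*\ge1-\eta$, and so

$$
\|\ell h-\xi^*\|^2\le(1+\eta)^2-2(1-\eta)+1\le5\eta .
$$

Finally, $\ell h=\xi^*$ exactly when $\|\xi\|\le r_0$, and $\|\xi^*\|\ge r_0$ otherwise. In all cases,

$$
\|\ell h-\xi^*\|\le\sqrt{5\eta}\,\|\xi^*\|/r_0 .
$$

Multiply by $\Lambda/\ell$. Since $\eta$ is arbitrary, the result follows. $\square$
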